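# Proximity Gaps for Codes Defined over Small Fields: the $q$-ary 1.5 Johnson Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Johnson bound improves over small alphabets. We ask whether the one-and-a-half Johnson bound for proximity gaps does too, and we determine its $q$-ary form. Consider a linear code of relative distance at least $\Delta\le 1-1/q$ that has a generator matrix over $\mathbb F_q$. The received words and the combining point range over an arbitrary finite extension $\mathbb K$. We prove mutual correlated agreement with error $\mathrm{poly}(n)/|\mathbb K|$ at every fixed radius below
$$T_q(\Delta)=1-\sqrt[3]{1-\tfrac{q}{q-1}\Delta}.$$
The error is $O(n)/|\mathbb K|$ if the radius is also below $\Delta$. The threshold is sharp for every $q$ and $\Delta$: at each larger radius there are codes for which every element of a superpolynomially large field is a bad combining point.

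For binary and ternary codes, $T_q(\Delta)$ always exceeds the $q$-ary Johnson radius. We also show that a binary linear code with constant list size at a fixed radius below its distance has mutual correlated agreement at that same radius, with error $O(n)/|\mathbb K|$.

## 1 Introduction

Code-based proof systems often test two words $\pi_1,\pi_2\in\mathbb K^n$ for proximity to a linear code $C$ by testing one combination $\pi_1+\alpha\pi_2$. The combining point $\alpha$ is *bad* at radius $\delta$ if the combination agrees with a codeword on a set of at least $(1-\delta)n$ locations on which $\pi_1,\pi_2$ do not both agree with codewords. The largest possible fraction of bad points is the *mutual correlated agreement* error [ACFY24].

Gao, Kan and Li [GKL24] showed that a linear code of relative distance $\Delta$ has $O(n)$ bad points at each fixed radius below the 1.5 Johnson bound $1-\sqrt[3]{1-\Delta}$. This remains the best radius known for general linear codes [CCFGL26].

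The field $\mathbb K$ must be large for the error to be small, so there seems to be no small alphabet to exploit. However, the *generator matrix* need not use all of $\mathbb K$. Blaze [Bre+24], for example, encodes vectors over a large field with a binary matrix, so that encoding needs only additions. We say that $C$ is *defined over* $\mathbb F_q$ if it has a generator matrix with entries in $\mathbb F_q$. This leads to our question:

*What is the 1.5 Johnson bound for codes defined over $\mathbb F_q$, when the words and the combining point are unrestricted?*

### 1.1 Our results

Throughout, $\theta=1-1/q$ and $0<\Delta\le\theta$. The answer is that $\Delta$ should be replaced by $\Delta/\theta$.

**Theorem 1 (Informal).** *Fix $q$, $\Delta$ and $0<\delta<T_q(\Delta)$. Let $k$ be the least positive integer with $\delta<(1-q^{-k})\Delta/\theta$. For every code defined over $\mathbb F_q$ with relative distance at least $\Delta$, any two words have $O(n^k)$ bad combining points. In particular, there are $O(n)$ of them if $\delta<\Delta$.*

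The implied constant is explicit and independent of $\mathbb K$ (Theorem 4 and Corollary 1). The exponent $k$ is optimal, except possibly at the radii where it jumps (Proposition 2).

For binary codes, $T_2(\Delta)=1-\sqrt[3]{1-2\Delta}$ is more than twice the 1.5 Johnson bound. If $\Delta\le(3-\sqrt5)/2\approx0.38$, then $T_2(\Delta)\le\Delta$, so our bound is linear in $n$ throughout its range. For larger $\Delta$, the range extends past the minimum distance.

Now compare with the $q$-ary Johnson radius $J_q(\Delta)=\theta(1-\sqrt{1-\Delta/\theta})$. Put $x=(1-\Delta/\theta)^{1/6}$. Then $T_q=1-x^2$ and $J_q=\theta(1-x^3)$, and $(1-x^2)/(1-x^3)>2/3$ for $0\le x<1$. Hence
$$T_q(\Delta)>J_q(\Delta)\qquad\text{for } q\in\{2,3\}\text{ and all }\Delta .$$
Binary linear codes can have superpolynomial lists just beyond $J_2(\Delta)$ [GS03]. Theorem 1 therefore gives proximity gaps at radii where list decoding fails.

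The threshold cannot be raised.

**Theorem 2 (Informal).** *Fix $q$, $\Delta$ and $T_q(\Delta)<\delta<1$. For infinitely many $n$, there is a code defined over $\mathbb F_q$ with relative distance at least $\Delta$ and $|\mathbb K|\ge 2^{n^{\Omega(1)}}$, together with two words for which every $\alpha\in\mathbb K$ is bad.*

The formal statement is Theorem 6. We make no claim about the rate of these codes, or about the single radius $\delta=T_q(\Delta)$.

Our method also applies when list decodability is known.

**Theorem 3 (Informal).** *Fix $q$, $\Delta$, $p\le\theta$ and $\delta<\min\{\Delta,\,1-\sqrt{1-p/\theta}\}$. Suppose a linear code over $\mathbb F_q$ has relative distance at least $\Delta$ and list size at most $L$ at radius $p$. Then, over every finite extension field, any two words have at most $\mathrm{poly}(L)\cdot n$ bad points at radius $\delta$.*

The formal statement is Theorem 5. For $q=2$ we have $1-\sqrt{1-2p}>p$. So, below the minimum distance, list decodability of a binary code implies mutual correlated agreement with no loss in radius.

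### 1.2 Related work

The cube root first appeared in the work of Ben-Sasson, Goldberg, Kopparty and Saraf [BGKS20], who allowed a loss in proximity. They also showed that it is tight for certain Reed–Solomon codes in characteristic two. Mutual correlated agreement up to the same radius is proved in [GKL24, Zei24, BCGM26]. Gao, Cai, Xu and Kan [GCXK25] gave a general reduction from list decodability, which loses in the radius. Table 1 compares these results with ours.

| | Bound on $\delta$ | Bad points | Code |
|---|---|---|---|
| [GKL24, Zei24, BCGM26] | $1-\sqrt[3]{1-\Delta}$ | $O(n)$ | linear |
| Theorem 1 | $\min\{\Delta,\,1-\sqrt[3]{1-\Delta/\theta}\}$ | $O(n)$ | defined over $\mathbb F_q$ |
| Theorem 1 | $1-\sqrt[3]{1-\Delta/\theta}$ (sharp) | $\mathrm{poly}(n)$ | defined over $\mathbb F_q$ |
| [GCXK25] | $1-\sqrt{1-p}$ | $O(L^2n)$ | linear, $(p,L)$-list-decodable |
| Theorem 3 | $\min\{\Delta,\,1-\sqrt{1-p/\theta}\}$ | $\mathrm{poly}(L)\,n$ | $(p,L)$-list-decodable over $\mathbb F_q$ |

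*Table 1: The radius $\delta$ is fixed strictly below the stated bound.*

Larger radii are known for special families, including Reed–Solomon codes [BCIKS20, BCHKS25, Jer26] and subspace-design and random codes [GG25]. ListFold [CCFGL26] reaches $1-\sqrt{1-\Delta}$ for general codes by adding out-of-domain constraints to the test. We leave the test unchanged.

Gao, Yang, Xu and Kan [GYXK26] turn a large list into many bad points by changing one column of the generator matrix. This is consistent with Theorem 1, because their new column has entries in $\mathbb K$.

We borrow three ideas.

- Averaging over triples of combining points comes from [BGKS20]. Recovering a pair of codewords from two bad points is also the starting point of [GKL24].
- Codewords of large rank have large weight. This is a standard fact about generalized Hamming weights [Wei91]. Gopalan, Guruswami and Raghavendra [GGR11] used it, with a separate treatment of low-rank codewords, to list decode binary interleaved codes. Theirs is the closest earlier technique.
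- Our lower bound is inspired by the subspace example of [BGKS20].

The main new ingredients are the count of low-rank bad points (Lemma 2) and the weight estimate behind the lower bound (Lemma 6).

### 1.3 Applications

Our bounds apply to the batched proximity test for any code with a generator matrix over a small field. For a binary code of relative distance $0.19$, they roughly halve the number of queries required by the 1.5 Johnson bound (Section 7). The gain fades as $q$ grows. A protocol that needs small lists elsewhere in its analysis must still obtain them separately.

## 2 Technical overview

### 2.1 Collinearity up to low rank

Each bad point $\alpha$ comes with a codeword $c_\alpha$ and an agreement set $B_\alpha$. Two bad points $\alpha,\beta$ determine a line $z\mapsto u+zv$ of codewords. For a third point $\gamma$, the codeword $c_\gamma-u-\gamma v$ vanishes on $B_\alpha\cap B_\beta\cap B_\gamma$, which has density at least $(1-\delta)^3$ on average. Within the 1.5 Johnson bound, this often forces the codeword to be zero.

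Within $T_q(\Delta)$, the codeword may be nonzero. However, its entries are often forced to span an $\mathbb F_q$-space of bounded dimension. We call this dimension its rank.

### 2.2 Counting low-rank bad points

There can be exponentially many low-rank codewords, so we count the points $\alpha$ directly. Subtract the line, and regard location $j$ as the point $(\pi_1[j],\pi_2[j])\in\mathbb K^2$. Combining with $\alpha$ projects these points to $\mathbb K$.

If the projection were injective on the $\mathbb F_q$-span of the points in $B_\alpha$, we could invert it by $\mathbb F_q$-linear maps. Such maps preserve the code, so $\alpha$ would not be bad. Hence the span meets the kernel of the projection.

Low rank means that a few random points already span a kernel vector with noticeable probability. But a few points span only a bounded number of nonzero vectors, and each lies in at most one kernel.

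### 2.3 The matching construction

We assign to every $\alpha\in\mathbb K$ an error word of weight at most $\delta$. We then define a code modulo which all these words lie on one line. The difficulty is to keep the length polylogarithmic in $|\mathbb K|$ without creating light codewords. We achieve this by building the coordinates from indicator functions of affine subspaces of constant codimension.

## 3 Preliminaries

Let $\mathbb F=\mathbb F_q$ and let $\mathbb K$ be a finite extension of $\mathbb F$. We write $\mathrm{wt}$ and $\mathrm{dist}$ for relative Hamming weight and distance. For $S\subseteq[n]$, we write $\pi[S]$ and $C[S]$ for restrictions to $S$. Maps on $\mathbb K$ act on words entrywise.

### 3.1 Codes defined over a subfield

Let $C_0\subseteq\mathbb F^n$ be a linear code of relative distance at least $\Delta\in(0,\theta]$, and let $C\subseteq\mathbb K^n$ be its $\mathbb K$-span. For a word $c$, let $V(c)\subseteq \mathbb K$ be the $\mathbb F$-span of its entries, and let $\mathrm{rank}(c)=\dim_{\mathbb F}V(c)$. Multiplication by a nonzero element of $\mathbb K$ preserves rank. Put
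$$d_i=(1-q^{-i})\,\Delta/\theta ,$$
so that $0=d_0<d_1=\Delta<d_2<\dots<1$.

**Lemma 1.** *Let $c\in C$.*

1. *If $\varphi:\mathbb K\to\mathbb K$ is $\mathbb F$-linear, then $\varphi(c)\in C$. If $\varphi$ takes values in $\mathbb F$, then $\varphi(c)\in C_0$.*
2. *If $\mathrm{rank}(c)=i$, then $\mathrm{wt}(c)\ge d_i$.*

*Proof.* Write $c=\sum_t\beta_tb_t$ with $\beta_t\in\mathbb K$ and $b_t\in C_0$. Then $\varphi(c)=\sum_t\varphi(\beta_t)b_t$, which proves the first part.

For the second, choose an $\mathbb F$-linear $\varphi:\mathbb K\to\mathbb F$ uniformly. The codeword $\varphi(c)$ has expected weight $\theta\,\mathrm{wt}(c)$ and is nonzero with probability $1-q^{-i}$. Thus $\theta\,\mathrm{wt}(c)\ge(1-q^{-i})\Delta$. ∎

### 3.2 Correlated agreement

A set $S\subseteq[n]$ is a *correlated-agree domain* of some words if each of them, restricted to $S$, lies in $C[S]$.

**Definition 1 (Bad combining points).** Let $\pi_1,\pi_2\in\mathbb K^n$, $\delta\in(0,1)$ and $\varepsilon\in(0,1]$. A *witness* for $\alpha\in\mathbb K$ is a pair $(B,c)$, with $B\subseteq[n]$ and $c\in C$, such that

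- $|B|\ge(1-\delta)n$ and $(\pi_1+\alpha\pi_2)[B]=c[B]$;
- every correlated-agree domain $S\subseteq B$ of $\pi_1,\pi_2$ satisfies $|B\setminus S|\ge\varepsilon n$.

Let $\mathrm{Bad}_{\delta,\varepsilon}(\pi_1,\pi_2)$ be the set of points that have a witness, and let $\mathrm{Bad}_\delta=\mathrm{Bad}_{\delta,1/n}$.

For $\varepsilon=1/n$, the second condition says that $B$ is not a correlated-agree domain. So $\mathrm{Bad}_\delta$ is the set of bad points from the introduction. Larger values of $\varepsilon$ allow a loss in agreement.

## 4 Main proof

For an integer $r\ge0$, define
$$N_r=\frac{1+q+\dots+q^r}{\prod_{i=0}^{r}\max\{\varepsilon,\;d_i-\delta\}}.$$
When $\varepsilon=1/n$ and $\delta<\Delta$, we have
$$N_r\le 2n\,q^{r\nu},\qquad\text{where }\ \nu=1+\log_q\frac1{\Delta-\delta}.\tag{1}$$

**Theorem 4.** *Suppose that $\sigma=(1-\delta)^3-(1-d_{r+1})$ is positive. Then for all $\pi_1,\pi_2\in\mathbb K^n$,*
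$$|\mathrm{Bad}_{\delta,\varepsilon}(\pi_1,\pi_2)|\le \frac{d_{r+1}\,(N_r+1)}{\sigma}.$$

The case $r=0$ gives the usual 1.5 Johnson radius. Letting $r$ grow gives $T_q(\Delta)$.

**Corollary 1.** *Let $0<\delta<T_q(\Delta)$, so that $g=(1-\delta)^3-(1-\Delta/\theta)$ is positive. Let $k$ be least with $\delta<d_k$. For all $\pi_1,\pi_2$:*

1. $|\mathrm{Bad}_\delta(\pi_1,\pi_2)|=O_{q,\Delta,\delta}(n^k)$.
2. *If $\delta<\Delta$, then $|\mathrm{Bad}_\delta(\pi_1,\pi_2)|\le3n\,(2/g)^{\nu+1}$.*
3. $|\mathrm{Bad}_{\delta,\varepsilon}(\pi_1,\pi_2)|=O_{q,\Delta,\delta,\varepsilon}(1)$.

*Proof.* The integer $k$ exists because $\delta<T_q(\Delta)\le\Delta/\theta$. Take the least $r\ge 0$ with $q^{r+1}\ge2/g$. Then $\sigma\ge g/2$ and $q^r\le2/g$. Part 3 follows because each factor in the denominator of $N_r$ is at least $\varepsilon$. For $\varepsilon=1/n$, the factors with $i<k$ are at least $1/n$ and the others are at least $d_k-\delta$, which gives part 1. Part 2 follows from (1). ∎

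### 4.1 Upper bound on the number of low-rank bad points

**Lemma 2.** *Let $u,v\in C$. At most $N_r$ points $\alpha\in\mathbb K$ have a witness $(B,c)$ with $\mathrm{rank}(c-u-\alpha v)\le r$.*

*Proof.* Replacing $(\pi_1,\pi_2)$ by $(\pi_1-u,\pi_2-v)$ does not change the correlated-agree domains. So we may assume $u=v=0$. Put
$$P_j=(\pi_1[j],\pi_2[j])\in\mathbb K^2,\qquad\lambda_\alpha(x,y)=x+\alpha y.$$
Fix $\alpha$ with a witness $(B,c)$ such that $\rho=\mathrm{rank}(c)\le r$. Then $\lambda_\alpha(P_j)=c[j]\in V(c)$ for $j\in B$.

*Claim.* Let $W\subseteq\mathbb K^2$ be an $\mathbb F$-subspace of dimension $i$ that $\lambda_\alpha$ maps injectively into $V(c)$. Then
$$|\{j\in B:P_j\notin W\}|\ge\max\{\varepsilon,\;d_{\rho-i}-\delta\}\,n.$$

To prove the first bound, extend the inverse of $\lambda_\alpha|_W$ to an $\mathbb F$-linear map $(\varphi_1,\varphi_2):\mathbb K\to\mathbb K^2$. On $S=\{j\in B:P_j\in W\}$ we have $\pi_1=\varphi_1(c)$ and $\pi_2=\varphi_2(c)$. By Lemma 1, $S$ is a correlated-agree domain, so $|B\setminus S|\ge\varepsilon n$.

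For the second bound, take an $\mathbb F$-linear $\psi:\mathbb K\to\mathbb K$ with kernel exactly $\lambda_\alpha(W)$. The codeword $\psi(c)$ has rank $\rho-i$. By Lemma 1, at least $d_{\rho-i}n$ locations satisfy $c[j]\notin\lambda_\alpha(W)$. At most $\delta n$ of them lie outside $B$, and the rest have $P_j\notin W$. This proves the claim.

Now choose $j_1,\dots,j_{r+1}\in[n]$ independently and uniformly. Let $W_i$ be the $\mathbb F$-span of $P_{j_1},\dots,P_{j_i}$. Let $E_i$ be the event that at least one of the following holds:

- (a) $W_i\cap\ker\lambda_\alpha\ne\{0\}$;
- (b) $\dim W_i=i$ and $\lambda_\alpha(W_i)\subseteq V(c)$.

The event $E_0$ always holds. Let $i\le\rho$, and condition on any $j_1,\dots,j_i$ for which $E_i$ holds. If (a) holds, it persists at step $i+1$. Otherwise the claim applies to $W_i$, and each $j_{i+1}\in B$ with $P_{j_{i+1}}\notin W_i$ gives (b) at step $i+1$. In both cases, $E_{i+1}$ has conditional probability at least $\max\{\varepsilon,d_{\rho-i}-\delta\}$.

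At step $\rho+1$, (b) implies (a), since $\dim V(c)=\rho$. All the factors are at most $1$, so
$$\Pr\big[W_{r+1}\cap\ker\lambda_\alpha\ne\{0\}\big]\ \ge\ \prod_{i=0}^{r}\max\{\varepsilon,\;d_i-\delta\}.\tag{2}$$

The space $W_{r+1}$ does not depend on $\alpha$, and it has at most $1+q+\dots+q^r$ one-dimensional subspaces. The kernels for distinct $\alpha$ intersect only in $0$. Hence $W_{r+1}$ meets at most $1+q+\dots+q^r$ kernels nontrivially. Summing (2) over $\alpha$ proves the lemma. ∎

### 4.2 Proof of Theorem 4

Let $M=|\mathrm{Bad}_{\delta,\varepsilon}(\pi_1,\pi_2)|$, assume $M\ge1$, and put $d=d_{r+1}$. Fix a witness $(B_\alpha,c_\alpha)$ for each bad point. Choose bad points $\alpha,\beta,\gamma$ independently and uniformly, and let $X=|B_\alpha\cap B_\beta\cap B_\gamma|/n$. By convexity,
$$\mathbb E X=\frac1n\sum_{j=1}^n\Pr[j\in B_\alpha]^3\ge(1-\delta)^3.$$

Fix $\alpha\ne\beta$. There are $u,v\in C$ with $c_\alpha=u+\alpha v$ and $c_\beta=u+\beta v$. On $B_\alpha\cap B_\beta$ we have $\pi_1=u$ and $\pi_2=v$. So $c_\gamma-u-\gamma v$ vanishes on $B_\alpha\cap B_\beta\cap B_\gamma$.

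If $X>1-d$, this codeword has weight less than $d_{r+1}$, and so has rank at most $r$ by Lemma 1. By Lemma 2, this happens for at most $N_r$ values of $\gamma$. Including the event $\alpha=\beta$, we get $\Pr[X>1-d]\le(N_r+1)/M$. Therefore
$$(1-\delta)^3\le(1-d)+d\cdot\frac{N_r+1}{M},$$
which rearranges to the stated bound. ∎

## 5 Extensions

### 5.1 Mutual correlated agreement from list decodability

The code $C_0$ is *$(p,L)$-list-decodable* if every word in $\mathbb F^n$ is within distance $p$ of at most $L$ codewords.

**Theorem 5.** *Let $C_0$ be $(p,L)$-list-decodable with $0<p\le\theta$, and suppose that $\sigma=(1-\delta)^2-(1-p/\theta)$ is positive. Let $r\ge 0$ be least with $q^{r+1}\ge8L/\sigma^2$. Then for all $\pi_1,\pi_2\in\mathbb K^n$,*
$$|\mathrm{Bad}_{\delta,\varepsilon}(\pi_1,\pi_2)|\le10LN_r/\sigma^2.$$
*If also $\delta<\Delta$, then $|\mathrm{Bad}_\delta(\pi_1,\pi_2)|\le3n\,(8L/\sigma^2)^{\nu+1}$.*

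Taking $q=2$ and $\delta=p$ gives $\sigma=p^2$, and hence the following.

**Corollary 2.** *If $q=2$ and $C_0$ is $(p,L)$-list-decodable with $0<p<\Delta$, then*
$$|\mathrm{Bad}_p(\pi_1,\pi_2)|\le3n\,(8L/p^2)^{\,2+\log_2(1/(\Delta-p))}.$$

We first show that lists in $C$ are small up to low-rank differences. Keep the hypotheses of Theorem 5 and put $\tau=p/\theta-\sigma/2\in(0,1)$.

**Lemma 3.** *For every $\pi\in\mathbb K^n$ there is a set $Y\subseteq C$ of size at most $4L/\sigma$ with the following property. Every $c\in C$ with $\mathrm{dist}(\pi,c)\le\tau$ satisfies $\mathrm{rank}(c-v)\le r$ for some $v\in Y$.*

*Proof.* Among the codewords within distance $\tau$ of $\pi$, take a maximal set $Y$ whose pairwise differences have rank greater than $r$. It suffices to bound $|Y|$. Suppose $Y$ contains $h=\lfloor4L/\sigma\rfloor+1$ distinct codewords, and choose an $\mathbb F$-linear $\varphi:\mathbb K\to\mathbb F$ uniformly.

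For each of these codewords $c$, the expectation of $\mathrm{dist}(\varphi(\pi),\varphi(c))$ is at most $\theta\tau$. By Markov's inequality, this distance is at most $p$ with probability at least $1-\theta\tau/p\ge\sigma/2$.

Two of the codewords have the same image with probability at most $q^{-r-1}$. So the expected number of distinct codewords of $C_0$ within distance $p$ of $\varphi(\pi)$ is at least
$$\frac{h\sigma}2-\binom h2\frac{\sigma^2}{8L}\ \ge\ \frac{h\sigma}4\ >\ L.$$
This contradicts list decodability. ∎

*Proof of Theorem 5.* Suppose there are $M\ge1$ bad points, and fix a witness for each. Let $Y$ be given by Lemma 3 for $\pi_2$. For independent uniform bad points $\beta,\gamma$, put $X=|B_\beta\cap B_\gamma|/n$. By convexity, $\mathbb EX\ge(1-\delta)^2=1-\tau+\sigma/2$. Hence $\Pr[X\ge1-\tau]\ge\sigma/2$.

Fix $\beta$, and let $\gamma\ne\beta$ satisfy $X\ge1-\tau$. The codeword $(c_\gamma-c_\beta)/(\gamma-\beta)$ agrees with $\pi_2$ on $B_\beta\cap B_\gamma$. It therefore differs from some $v\in Y$ by a word of rank at most $r$. Multiplying by $\gamma-\beta$ gives
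$$\mathrm{rank}\big(c_\gamma-(c_\beta-\beta v)-\gamma v\big)\le r.$$
By Lemma 2, each $v$ accounts for at most $N_r$ values of $\gamma$. Thus $\sigma/2\le(1+4LN_r/\sigma)/M$, which gives the first bound. The second follows from (1) and $q^r\le8L/\sigma^2$. ∎

### 5.2 Mutual correlated agreement over affine spaces

As in [GKL24], a bound for lines extends to batches.

**Proposition 1.** *Suppose $|\mathrm{Bad}_\delta|\le M$ for every pair of words, and let $\pi_0,\dots,\pi_l\in\mathbb K^n$. The following holds except with probability at most $lM/|\mathbb K|$ over uniform $\alpha_1,\dots,\alpha_l\in\mathbb K$. Every set of at least $(1-\delta)n$ locations on which $\pi_0+\sum_i\alpha_i\pi_i$ agrees with a codeword is a correlated-agree domain of $\pi_0,\dots,\pi_l$.*

*Proof.* Put $u_i=\pi_0+\alpha_1\pi_1+\dots+\alpha_i\pi_i$, and suppose a set $B$ violates the conclusion. Take the largest $i$ with $\pi_i[B]\notin C[B]$. Then $u_i[B]\in C[B]$, so $i\ge1$ and $\alpha_i\in\mathrm{Bad}_\delta(u_{i-1},\pi_i)$. For each $i$, this last event has probability at most $M/|\mathbb K|$. ∎

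## 6 Lower bounds

**Theorem 6.** *Fix a prime power $q$ and $0<\xi<\delta<1$. There is $\kappa>0$ such that, for infinitely many $n$, there are an extension $\mathbb K$ with $|\mathbb K|\ge2^{n^\kappa}$, a code $C\subseteq\mathbb K^n$ defined over $\mathbb F_q$, and words $\pi_1,\pi_2$ satisfying:*

1. *$C$ has relative distance at least $\theta\,(1-(1-\delta)^3-\xi)$;*
2. *$\mathrm{dist}(\pi_1+\alpha\pi_2,C)\le\delta$ for every $\alpha\in\mathbb K$;*
3. *$\mathrm{dist}(\pi_2,C)\ge1-(1-\delta)^2-\xi$.*

If $\delta>T_q(\Delta)$ and $\xi$ is small, the bound in part 1 exceeds $\Delta$ and the bound in part 3 exceeds $\delta$. Every $\alpha$ is then bad, which proves Theorem 2.

### 6.1 Sums over affine subspaces

Let $Q=q^3\ge8$ and $\mathbb K=\mathbb F_{Q^m}$ with $m\ge2$. For a function $v:\mathbb K\to\mathbb K$ and an $\mathbb F_Q$-linear map $\Lambda:\mathbb K\to\mathbb F_Q^s$, define
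$$(\Lambda_*v)(y)=\sum_{x:\,\Lambda(x)=y}v(x),\qquad w_s(v)=\mathbb E_\Lambda\,|\mathrm{supp}(\Lambda_*v)|,$$
where $\Lambda$ is uniform. A fibre with nonzero sum splits into fibres of which at least one has nonzero sum, so $w_s(v)$ is nondecreasing in $s$. Define the $\mathbb K$-linear spaces
$$U_1=\Big\{v:\sum_xv(x)=0\Big\},\qquad U_2=\Big\{v\in U_1:\sum_xx\,v(x)=0\Big\}.$$

For $s\ge1$,
$$w_s(v)=0\ \Longrightarrow\ v\in U_2.\tag{3}$$
To see this, expand $v$ in a basis of $\mathbb K$ over $\mathbb F_Q$, which reduces to the case of $\mathbb F_Q$-valued $v$. We have $g_*v=0$ for every linear form $g:\mathbb K\to\mathbb F_Q$. Hence $\sum_xv(x)=0$, and $g(\sum_xx\,v(x))=\sum_yy\,(g_*v)(y)=0$ for every $g$.

We use Serre's bound [Ser91]: a nonzero homogeneous polynomial of degree $e\le Q$ in $m\ge2$ variables over $\mathbb F_Q$ has at most $eQ^{m-2}+(Q^{m-2}-1)/(Q-1)$ projective zeros. Equivalently, it is nonzero on at least a $(Q-1)(Q+1-e)/Q^2$ fraction of $\mathbb F_Q^m$.

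**Lemma 4.** *If $u\in U_1$ is $\mathbb F_Q$-valued and $w_1(u)>0$, then $w_1(u)\ge7/4$.*

*Proof.* For a linear form $g$, let
$$R_e(g)=\sum_xu(x)g(x)^e=\sum_y(g_*u)(y)\,y^e,$$
with $0^0=1$. This is a homogeneous polynomial of degree $e$ in the coefficients of $g$. Take the least $e$ for which $R_e$ is not the zero function. Since $u\in U_1$, we have $e\ge1$. Since some $g_*u$ is nonzero and Vandermonde matrices are invertible, $e\le Q-1$.

If $R_e(g)\ne0$, then $g_*u$ is nonzero and its moments of orders $0,\dots,e-1$ vanish. By Vandermonde again, its support has at least $e+1$ points. Serre's bound gives
$$w_1(u)\ge\frac{(e+1)(Q+1-e)(Q-1)}{Q^2}\ge\frac{2(Q-1)}{Q}\ge\frac74.\qquad∎$$

**Lemma 5.** *If $u$ is $\mathbb F_Q$-valued, $w_1(u)=0$ and $w_s(u)>0$, then $w_s(u)>3$.*

*Proof.* Let $\ell$ be least with $w_\ell(u)>0$, so that $2\le\ell\le s$. Consider the $\mathbb F_Q$-linear code $\mathcal T$ whose words are $(g,y)\mapsto(g_*u')(y)$, for $\mathbb F_Q$-valued $u'\in U_1$. Such a word has relative weight $w_1(u')/Q$. By Lemma 4, $\mathcal T$ has relative distance at least $7/(4Q)$.

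The array
$$\big((g_1,y_1),\dots,(g_\ell,y_\ell)\big)\longmapsto\sum_{x:\ g_i(x)=y_i\ \forall i}u(x)$$
is nonzero and has relative weight $w_\ell(u)/Q^\ell$. Fix all but one of its indices, and let $u'$ be $u$ times the indicator of the $\ell-1$ fixed equations. Then $u'\in U_1$ because $w_{\ell-1}(u)=0$. So every axis-parallel line of the array lies in $\mathcal T$.

The array is thus a nonzero word of the product code $\mathcal T^{\otimes\ell}$, whose relative distance is at least $(7/(4Q))^\ell$. Hence $w_s(u)\ge w_\ell(u)\ge(7/4)^2>3$. ∎

**Lemma 6.** *Let $s\ge1$ and $\zeta=Q^2(1-1/Q)^s$. If $t\in\{1,2\}$, $v\in U_t$ and $w_s(v)>0$, then $w_s(v)\ge(t+1)(1-\zeta)$.*

*Proof.* Let $Z$ be the space of $\mathbb F_Q$-valued functions with $w_s=0$. Write
$$v=z+\sum_{i=1}^h\beta_iu_i,$$
where $z$ is in the $\mathbb K$-span of $Z$, each $\beta_i\in\mathbb K$, each $u_i$ is $\mathbb F_Q$-valued, and $h$ is minimal. Then $h\ge1$. By minimality, the $\beta_i$ are independent over $\mathbb F_Q$ and the $u_i$ are independent modulo $Z$. Subtracting $z$ changes neither $w_s(v)$ nor, by (3), membership in $U_t$. So assume $z=0$.

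Let $A$ be the $\mathbb F_Q$-span of the $u_i$. Independence of the $\beta_i$ gives $A\subseteq U_1$, and also
$$\mathrm{supp}(\Lambda_*u)\subseteq\mathrm{supp}(\Lambda_*v)\qquad\text{for all }u\in A\text{ and all }\Lambda.$$
Every nonzero $u\in A$ has $w_s(u)>0$. If one of them has $w_1(u)=0$, Lemma 5 gives $w_s(v)>3$ and we are done.

Otherwise, Lemma 4 gives $\Pr_g[g_*u\ne0]\ge w_1(u)/Q\ge1/Q$ for every nonzero $u\in A$. If $\Lambda_*u=0$, then $g_*u=0$ for each of the $s$ independent components $g$ of $\Lambda$. So $\Pr[\Lambda_*u=0]\le(1-1/Q)^s$.

Fix a subspace $A'\subseteq A$ of dimension $h'=\min\{h,2\}$. With probability at least $1-\zeta$, the map $\Lambda_*$ is injective on $A'$. Its image is then an $h'$-dimensional space of functions with sum zero, whose supports together cover at least $h'+1$ points. This proves the lemma unless $t=2$ and $h=1$.

In that remaining case $u_1\in U_2$. So $\Lambda_*u_1$ has sum zero, and $\sum_y(\Lambda_*u_1)(y)\,y=\Lambda(\sum_xx\,u_1(x))=0$. A nonzero function with these two properties has at least three points in its support. ∎

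### 6.2 Proof of Theorem 6

**Parameters.** Given $s$, let $b$ be the largest integer for which $a=(1-Q^{-s})^b$ exceeds $1-\delta$. As $s\to\infty$, we have $a\to1-\delta$ and $\zeta\to0$. Fix $s$, independently of $m$, so that $b\ge1$, $\zeta\le1/2$ and
$$a^{(t+1)(1-\zeta)}\le(1-\delta)^{t+1}+\xi/4\qquad(t=1,2).$$

**A random coordinate.** Choose linear maps $\Lambda_i:\mathbb K\to\mathbb F_Q^s$, points $y_i\in\mathbb F_Q^s$ and scalars $z_i\in\mathbb K$, all independently and uniformly. Put
$$f(x)=\sum_{i=1}^bz_i\,\mathbf 1[\Lambda_i(x)=y_i],\qquad\langle v,f\rangle=\sum_xv(x)f(x)=\sum_{i=1}^bz_i\,(\Lambda_{i*}v)(y_i).$$
For each $x\in\mathbb K$,
$$\Pr[f(x)=0]\ge a.\tag{4}$$

Let $\mathrm{Tr}:\mathbb K\to\mathbb F_q$ be the trace. If $w_s(v)=0$, then $\langle v,f\rangle=0$ always. Now let $v\in U_t$ with $w_s(v)>0$. Given that some $(\Lambda_{i*}v)(y_i)$ is nonzero, $\langle v,f\rangle$ is uniform in $\mathbb K$. By Lemma 6 we have $w_s(v)\ge(t+1)(1-\zeta)\ge1$, so Bernoulli's inequality gives
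$$\begin{aligned}\Pr[\mathrm{Tr}\langle v,f\rangle\ne0]&=\theta\big(1-(1-Q^{-s}w_s(v))^b\big)\\&\ge\theta\big(1-a^{w_s(v)}\big)\ \ge\ \theta\big(1-(1-\delta)^{t+1}-\xi/4\big).\end{aligned}\tag{5}$$

**Sampling.** Every possible $f$ is a polynomial over $\mathbb K$ of degree at most $s(Q-1)$ in the $m$ coordinates of $x$. These polynomials form a space of dimension at most $(m+1)^{s(Q-1)}$. The event in (5) depends on $v$ only through the functional that $v$ induces on this space. So (4) and (5) involve only $\exp(O(m^{s(Q-1)+1}))$ distinct events.

Take $n=m^{sQ+1}$ independent samples $f_1,\dots,f_n$. For large $m$, Hoeffding's inequality and a union bound give a choice in which the frequency of each event is within $\min\{a-(1-\delta),\,\xi/8\}$ of its probability. Fix this choice. Note that $|\mathbb K|=Q^m\ge2^{n^\kappa}$ for $\kappa=1/(sQ+1)$.

**The code.** Let $\mathrm{Enc}(v)=(\langle v,f_j\rangle)_{j\in[n]}$. For $t=1,2$, let
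$$C_0^{(t)}=\{\mathrm{Tr}(\mathrm{Enc}(v)):v\in U_t\}\subseteq\mathbb F_q^n,$$
and let $C^{(t)}$ be its $\mathbb K$-span. By (5) and $\theta\ge1/2$, every $v\in U_t$ with $w_s(v)>0$ gives a word of weight at least
$$\theta\big(1-(1-\delta)^{t+1}-\xi/2\big)>0.\tag{6}$$
All other $v\in U_t$ give the zero word. Set $C=C^{(2)}$. Part 1 follows from (6) and Lemma 1.

If $(\omega_i)$ and $(\omega_i^*)$ are trace-dual bases of $\mathbb K$ over $\mathbb F_q$, then $\mathrm{Enc}(v)=\sum_i\omega_i^*\,\mathrm{Tr}(\mathrm{Enc}(\omega_iv))$. Hence $\mathrm{Enc}(U_t)\subseteq C^{(t)}$.

**The words.** Let $\mathbf 1_x$ be the indicator function of $x\in\mathbb K$, and let $v_0=\mathbf 1_1-\mathbf 1_0$. Set $\pi_1=\mathrm{Enc}(\mathbf 1_0)$ and $\pi_2=\mathrm{Enc}(v_0)$.

For every $\alpha$, the function $\mathbf 1_0+\alpha v_0-\mathbf 1_\alpha$ lies in $U_2$. So $\pi_1+\alpha\pi_2$ differs from a codeword of $C$ by $\mathrm{Enc}(\mathbf 1_\alpha)=(f_j(\alpha))_j$. By (4) and the choice of samples, this word has weight at most $\delta$. This proves part 2.

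For part 3, let $c\in C$, so that $\pi_2-c\in C^{(1)}$. We claim that $V(\pi_2-c)=\mathbb K$. If not, then $\mathrm{Tr}(\beta(\pi_2-c))=0$ for some $\beta\ne0$. By Lemma 1, $\mathrm{Tr}(\beta c)=\mathrm{Tr}(\mathrm{Enc}(v))$ for some $v\in U_2$. Then $\beta v_0-v\in U_1$ gives the zero word, so $w_s(\beta v_0-v)=0$ by (6). By (3), $\beta v_0\in U_2$. This is false, since $\sum_xx\,\beta v_0(x)=\beta$.

Thus $\mathrm{rank}(\pi_2-c)\ge m$. Applying Lemma 1 to $C^{(1)}$, with the distance bound (6), gives
$$\mathrm{wt}(\pi_2-c)\ge(1-q^{-m})\big(1-(1-\delta)^2-\xi/2\big).$$
For large $m$, this proves part 3. ∎

### 6.3 The exponent of $n$

**Proposition 2.** *Fix $q$, $\Delta$, $k\ge1$ and $d_{k-1}<\delta<1$. For all large $n$ and every $\mathbb K$ with $[\mathbb K:\mathbb F]\ge n$, there is a code defined over $\mathbb F$, of constant dimension and relative distance at least $\Delta$, and there are words with $|\mathrm{Bad}_\delta(\pi_1,\pi_2)|=\Omega(n^k)$.*

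*Proof.* Suppose $k\ge2$, and put $h=\lceil\Delta n/q^{k-2}\rceil$. Choose a representative of each one-dimensional subspace of $\mathbb F^{k-1}$, including the unit vectors $e_1,\dots,e_{k-1}$ and their sum. Form a generator matrix from $h$ copies of each representative, and fill the remaining locations $Z$ with zero columns.

Every nonzero word of $C_0$ has $hq^{k-2}\ge\Delta n$ nonzero entries. There are $d_{k-1}n+O(1)$ nonzero columns, so $|Z|\ge(1-\delta)n$ for large $n$. Choose disjoint sets $J_1,\dots,J_k$ of $\lfloor h/2\rfloor$ locations each, whose columns are $e_1,\dots,e_{k-1}$ and $\sum_ie_i$ respectively.

For $k=1$, take the repetition code, let $J_1$ be any $\lfloor\delta n\rfloor$ locations, and let $Z$ be the rest.

In both cases, let $\pi_2$ be the indicator of $J_k$. Let $\pi_1$ have $\mathbb F$-independent entries on $J_1\cup\dots\cup J_k$ and vanish elsewhere. Given $j_i\in J_i$ for each $i$, put $B=Z\cup\{j_1,\dots,j_k\}$. A word $x$ that vanishes on $Z$ satisfies $x[B]\in C[B]$ exactly when $x[j_k]=\sum_{i<k}x[j_i]$.

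The word $\pi_2$ fails this condition. The word $\pi_1+\alpha\pi_2$ satisfies it for $\alpha=\sum_{i<k}\pi_1[j_i]-\pi_1[j_k]$. These $\Omega(n^k)$ points are distinct, and all are bad. ∎

## 7 Soundness of the batched proximity test

### 7.1 The test

The verifier has oracle access to $\pi_0,\dots,\pi_l\in\mathbb K^n$ and sends uniform $\alpha_1,\dots,\alpha_l\in\mathbb K$. The prover replies with a message, which specifies a codeword $c\in C$. The verifier accepts if $c$ equals $\pi_0+\sum_i\alpha_i\pi_i$ at $t$ independent uniform locations.

**Corollary 3.** *Let $M$ be a bound on $|\mathrm{Bad}_\delta|$ given by Theorem 4 or Theorem 5. If $\pi_0,\dots,\pi_l$ have no correlated-agree domain of size at least $(1-\delta)n$, the verifier accepts with probability at most $lM/|\mathbb K|+(1-\delta)^t$.*

*Proof.* Outside the exceptional event of Proposition 1, every codeword agrees with the combination on fewer than $(1-\delta)n$ locations. ∎

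### 7.2 Numerical example

Take $q=2$ and $\Delta=0.19$. The relevant radii are as follows.

| 1.5 Johnson | Johnson | Binary Johnson | $T_2(\Delta)$ |
|---|---|---|---|
| 0.0678 | 0.1000 | 0.1063 | 0.1473 |

Apply Theorem 4 with $\delta=0.13$, $r=3$ and $\varepsilon=1/n$. Here $(d_1,d_2,d_3,d_4)=(0.19,\,0.285,\,0.3325,\,0.35625)$. So $\sigma>0.0147$ and $N_3\le7965\,n$, which gives $M<2^{18}n$.

For $n=2^{24}$, $l=2^{10}$ and $|\mathbb K|=2^{192}$, the first term in Corollary 3 is below $2^{-140}$. The second term is below $2^{-128}$ with $t=638$ queries. Any radius within the 1.5 Johnson bound needs $t\ge1264$ to make that term as small.
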